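# Maximal covariance distortion by trimming in Gaussian functional data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Robust outlier detection procedures for functional data often estimate the covariance function from a trimmed sample and rescale it by a constant. We ask how far trimming can move the covariance of a Gaussian process of infinite rank. We find the exact supremum of the relative Hilbert–Schmidt error over all trimming rules that retain a given proportion $p$ of the population. For $p>1/2$, it is attained by discarding the curves with the largest distance in finitely many standardized principal component scores. For $p=1/2$, it equals $2/\sqrt{\pi}$ and is not attained. The same constant is the limiting worst error over all subsets of that proportion in a Gaussian sample, when the number of scores diverges more slowly than the square root of the sample size. Under any rule, a constant other than one can correct only finitely many eigenvalues. Nevertheless, at the population level, median calibration of a distance in $d$ scores gives a false positive rate within $O(d^{-1/2})$ of the nominal one. The proof identifies the Gaussian quadratic forms of given variance that have the largest expected shortfall.

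*Some key words*: Consistency factor; Expected shortfall; Functional principal component analysis; Gaussian quadratic form; Least trimmed functional scores; Outlier detection.

## 1. INTRODUCTION

A common way to protect a functional data analysis from outliers is to base it on a subset of the curves. The subset may be chosen by interpoint distances (Gervini, 2012), by a product of marginal variances (Ro et al., 2015), or by least trimmed functional scores (Ren et al., 2017; Xu et al., 2026). Even when it contains no outlier, such a subset is not a random sample, and its covariance function is biased. We study this bias when the regular curves follow the model

$$X(t)=\mu_0(t)+\sum_{j=1}^\infty\lambda_j^{1/2}Z_jv_j(t),\tag{1}$$

where the $Z_j$ are independent standard normal variables, the $v_j$ are orthonormal, and $\lambda_1\ge\lambda_2\ge\cdots>0$ are summable.

For multivariate normal data, trimming by Mahalanobis distance multiplies the covariance matrix by a known constant (Tallis, 1963; Croux & Haesbroeck, 1999). Ren et al. (2017) likewise multiply the trimmed eigenvalues by one constant $\theta$, found by matching a median. For curves, however, the trimming region depends on a pilot estimate and on a chosen number of components, so its shape relative to the true covariance is unknown. This raises the question of how large the bias can be over all regions, and of which region is worst.

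Earlier work gives the order of magnitude. When a small proportion $\varepsilon$ is discarded, the relative Hilbert–Schmidt error is $O\{\varepsilon\log(1/\varepsilon)\}$. This is a form of the level-two inequality (O'Donnell, 2014, §9.5), and it underlies robust covariance estimation in high dimensions (Diakonikolas et al., 2019). The closest work is that of Heilman (2021), where the exact problem for second moments arises as the small-correlation limit of the noise stability of symmetric sets. He solved it on the line, showed that in higher dimensions a ball or its complement need not be optimal, and examined balls of growing dimension. Thus the candidates below are not new, but to our knowledge the supremum over all sets and dimensions has not been determined for any proportion. Related extremal problems for tail probabilities of quadratic forms were treated by Székely & Bakirov (2003) under a trace constraint, and by Hallman (2024) under a Frobenius constraint, sufficiently far in the tail.

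This paper determines the supremum for every proportion. When more than half of the curves are kept, the worst rule is the population version of least trimmed functional scores itself, with a number of scores that depends only on the proportion. Our first-order analysis uses the device, employed by Székely & Bakirov (2003), of adding exponential variables to a quadratic form and locating the mode. The remaining case is settled by a curvature identity and an inequality for the mode of a sum of two gamma variables. We then draw consequences for data-dependent subsets, eigenvalues and false positive rates. All proofs are in the Appendix.

## 2. METHODS AND PROPERTIES

### 2·1. *Distortion of a trimming rule*

Throughout, $X$ follows (1), $0<p<1$, and $\|\cdot\|$ is the Hilbert–Schmidt norm.

DEFINITION 1. *A trimming rule with retention $p$ is a measurable function $w=w(X)\in[0,1]$ with $E(w)=p$. The trimmed law has expectation $E_w(\cdot)=E(w\,\cdot)/p$. If $S_w$ is the covariance matrix of $(Z_1,Z_2,\ldots)$ under this law, the distortion of $w$ is $\Delta(w)=\|S_w-I\|$.*

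In terms of the true and trimmed covariance operators, $S_w$ represents $C^{-1/2}C_wC^{-1/2}$. No symmetry or convexity is required of $w$.

Let $\gamma_k$ be the density of $\chi^2_k$ and $\chi_k^2(\varepsilon)$ its upper $\varepsilon$ quantile. With the true eigenpairs and $k$ scores, the population version of least trimmed functional scores is

$$w_k=1\{Z_1^2+\cdots+Z_k^2\le\chi_k^2(1-p)\}.$$

The opposite rule is $\bar w_k=1\{Z_1^2+\cdots+Z_k^2>\chi_k^2(p)\}$. Put

$$b_k(\varepsilon)=k^{-1/2}E\{(\chi_k^2-k)1(\chi_k^2>q)\}=2k^{-1/2}q\gamma_k(q),\qquad q=\chi_k^2(\varepsilon).$$

Each of these rules rescales the first $k$ variances by a common factor and changes no other entry of the covariance matrix. Hence

$$\Delta(w_k)=b_k(1-p)/p,\qquad\Delta(\bar w_k)=b_k(p)/p.\tag{2}$$

THEOREM 1. *Let $\varepsilon=\min(p,1-p)$. Over all trimming rules with retention $p$,*

$$\sup_w\Delta(w)=B(p),\qquad B(p)=p^{-1}\sup_{k\ge1}b_k(\varepsilon).$$

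*(i) If $p\neq1/2$, the supremum is attained at a finite $k$, by $w_k$ when $p>1/2$ and by $\bar w_k$ when $p<1/2$. Either $k=1$ or $\chi_k^2(\varepsilon)\le k+2$.*

*(ii) If $p=1/2$, then $B(p)=2/\sqrt\pi=\lim_{k\to\infty}\Delta(w_k)$, and no rule attains this value.*

The probability $\mathrm{pr}(\chi_k^2>k+2)$ increases with $k$ (Pinelis, 2021). It equals $e^{-2}$ at $k=2$ and tends to $1/2$. Part (i) therefore reduces the calculation of $B(p)$ to a finite comparison. For $\varepsilon<e^{-2}\approx0.135$ the worst rule uses a single score, and

$$B(p)=2z\phi(z)/p,\qquad z=\Phi^{-1}(1-\varepsilon/2).$$

The choice of norm is natural. The Schatten $r$-norm of $S_{w_k}-I$ has order $k^{1/r-1/2}$, so no finite bound exists for $r<2$. Theorem 1 also bounds the distortion of a $d$-variate normal vector, and is sharp when $d$ is at least the optimal $k$. We do not determine the maximum for smaller $d$.

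### 2·2. *Extremal quadratic forms*

Theorem 1 follows from a result of separate interest. Let $\mathcal Q$ be the class of variables

$$Q=(u_0/2)^{1/2}Z_0+\frac12\sum_{j\ge1}a_j(Z_j^2-1),\qquad u_0\ge0,\quad u_0+\sum_{j\ge1}a_j^2=1,$$

where $Z_0$ is a further independent standard normal variable. The $a_j$ may have either sign, and every $Q$ has mean zero and variance $1/2$. Define

$$\Psi_p(Q)=\min_x\{px+E(Q-x)_+\}.\tag{3}$$

The minimum is attained at the upper $p$ quantile $x$ of $Q$ and equals $E\{Q1(Q>x)\}$. Thus $\Psi_p(Q)/p$ is the expected shortfall.

THEOREM 2. *The functional $\Psi_p$ attains its maximum on $\mathcal Q$, and every maximizer has the following form.*

*(i) If $p=1/2$, then $u_0=1$.*

*(ii) If $p<1/2$, then $u_0=0$ and there are exactly $k<\infty$ nonzero coefficients, all equal to $k^{-1/2}$. Either $k=1$ or $\chi_k^2(p)\le k+2$.*

*(iii) If $p>1/2$, then $-Q$ maximizes $\Psi_{1-p}$.*

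The optimal $k$ changes with $p$ by jumps, since ellipsoids that interpolate between consecutive values of $k$ are never optimal. By Stirling's inequality, $b_k(\varepsilon)\le2k^{1/2}\gamma_k(k)<\pi^{-1/2}$. Taking $p=\mathrm{pr}(Q>0)$ then gives the sharp bound $E|Q|\le\{2\,\mathrm{var}(Q)/\pi\}^{1/2}$ on $\mathcal Q$.

### 2·3. *Sample subsets and the consistency factor*

In practice the subset is chosen from the data. Consider $N$ independent curves from (1). For a subset $H$ of size $h$, let $S_H$ be the sample covariance matrix, with divisor $h$, of their first $d$ true standardized scores.

THEOREM 3. *If $h/N\to p$ and $d^2/N\to0$, then*

$$\max_{|H|=h}\|S_H-I\|\le B(p)+o_{\rm p}(1).$$

*If also $d\to\infty$, the maximum converges to $B(p)$ in probability.*

The bound covers every selection algorithm and every pilot estimate. In a contaminated sample it applies to any subset that is free of outliers, with $N$ the number of regular curves.

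Next let $\lambda_1(w)\ge\lambda_2(w)\ge\cdots$ be the eigenvalues of $C_w$. Put $c_p=\pi p^2/6$ and $L_p=\log(1/c_p)/(1-c_p)$.

COROLLARY 1. *Every rule with retention $p$ satisfies*

$$\sum_{j=1}^\infty\log^2\{\lambda_j(w)/\lambda_j\}\le L_p^2B(p)^2.$$

*Hence $\lambda_j(w)/\lambda_j\to1$, and for positive $\theta\ne1$ the equation $\theta\lambda_j(w)=\lambda_j$ holds for at most $L_p^2B(p)^2/\log^2\theta$ indices $j$.*

A scalar consistency factor other than one therefore cannot exist for the whole covariance function. Median matching can still be justified as a way of calibrating a test. Let $\mu_w$ and $v_{jw}$ be the trimmed mean and eigenfunctions, and for an untrimmed curve $X$ put

$$T=\sum_{j=1}^d\langle X-\mu_w,v_{jw}\rangle^2/\lambda_j(w).$$

The population form of the first threshold rule of Ren et al. (2017) declares $X$ outlying when

$$T>\mathrm{median}(T)\,\chi_d^2(\alpha)/\chi_d^2(0.5).\tag{4}$$

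PROPOSITION 1. *For every rule with retention $p$ and every $d$, the probability of (4) differs from $\alpha\in(0,1)$ by at most $Kd^{-1/2}$, where $K$ depends only on $p$ and $\alpha$.*

## 3. NUMERICAL RESULTS

Table 1 evaluates Theorem 1 from chi-squared quantiles. The last row is the bound $\{2(1-p)/p\}^{1/2}$, obtained by using the Cauchy–Schwarz inequality in place of Theorem 2.

Table 1. *Maximal distortion and the number of scores in the worst rule*

| Retention $p$ | 0.99 | 0.95 | 0.90 | 0.85 | 0.80 | 0.75 | 0.70 | 0.50 |
|---|---|---|---|---|---|---|---|---|
| Number of scores $k$ | 1 | 1 | 1 | 1 | 2 | 3 | 5 | ∞ |
| $B(p)$ | 0.075 | 0.241 | 0.377 | 0.479 | 0.569 | 0.656 | 0.742 | 1.128 |
| Cauchy–Schwarz bound | 0.142 | 0.324 | 0.471 | 0.594 | 0.707 | 0.816 | 0.926 | 1.414 |

The error in Proposition 1 can matter when $d$ is small. For Brownian motion $\lambda_j\propto(2j-1)^{-2}$, and two components explain 90% of the variation. The rule $w_2$ with $p=1/2$ multiplies $\lambda_1$ and $\lambda_2$ by $1-\kappa$, where $\kappa=\log2$. The second and third eigenfunctions then change places, and six components are needed to explain 90% of the trimmed variation. With $d=6$, the distance $T$ is distributed as $\chi_2^2/(1-\kappa)+\chi_4^2$ with independent terms, so

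$$\mathrm{pr}(T>2s)=\kappa^{-2}e^{-(1-\kappa)s}-e^{-s}\{\kappa^{-2}-1+(\kappa^{-1}-1)s\}.$$

At nominal levels 1%, 5% and 10%, rule (4) has false positive rates 2.9%, 8.5% and 13.9%, although there are no outliers. These figures concern the rule before reweighting, and they help to explain why Ren et al. (2017) found reweighting beneficial.

## APPENDIX

### *Preliminaries*

Let $W_1,W_2,\ldots$ be standard exponential variables, independent of each other and of everything else. If $Y$ has density $g$, write $g_b$, $g_{bc},\ldots$ for the densities of $Y+bW_1$, $Y+bW_1+cW_2,\ldots$. The subscripts are real numbers, and $g_0=g$. Characteristic functions give

$$g=g_c+cg_c',\qquad g_b-g_c=(c-b)g_{bc}'.\tag{A1}$$

For a gamma variable $G$ with shape $\nu$ and unit scale,

$$E\{(G-\nu)\psi(G)\}=E\{G\psi'(G)\},\qquad E\{G\psi(G)\}=\nu E\{\psi(G+W_1)\}.\tag{A2}$$

Let $f$ be the density of $Q\in\mathcal Q$. We use three regularity facts.

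- If $u_0>0$, all the densities derived from $f$ are smooth, jointly in their argument and the coefficients being varied.
- If at least two $a_j$ are nonzero, the characteristic function of $Q$ is $O(1/|s|)$. For nonzero subscripts, Fourier inversion then shows that $f_b$, $f_{bc}'$ and $f_{abc}''$ are jointly continuous.
- A finite sum of gamma variables with positive scales has a density that is jointly smooth in the interior of its support. To see this, write the variables as their total times an independent Dirichlet vector.

Gamma and normal laws are self-decomposable, and this property is preserved by affine maps, convolution and weak limits. Every self-decomposable law is unimodal (Yamazato, 1978), so all the densities above are unimodal.

LEMMA A1. *Let $g$ be one of $f,f_b,f_{bc},\ldots$, and suppose it is continuously differentiable. If $g(x)>0$ and $g'(x)=0$, then $x$ maximizes $g$. For $c\neq0$, the quantity $U(c)=\{g(x)-g_c(x)\}/c^2$ is positive, and*

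$$g_c'(x)=cU(c),\qquad g_c''(x)=-U(c).\tag{A3}$$

*Proof.* For small $|\tau|$, the density proportional to $e^{\tau y}g(y)$ is again that of a shifted sum of scaled gamma variables and a normal variable, so it is unimodal. Suppose that $g(y)>g(x)$ for some $y>x$. For small $\tau<0$, the tilted density has a negative derivative at $x$ and is larger at $y$ than at $x$, which contradicts unimodality. The case $y<x$ is symmetric.

Since $g$ cannot be a positive constant on a half-line, $g_c(x)=E\{g(x-cW_1)\}<g(x)$. Finally, (A3) follows from the first identity in (A1) and its derivative. □

The next lemma shows that the classical approximation to the mean minus the mode, the third cumulant divided by twice the variance (Haldane, 1942), is a strict upper bound for a sum of two gamma variables.

LEMMA A2. *Let $a>b>0$, and let $G_1,G_2$ be independent gamma variables with shapes $\nu_1,\nu_2\ge3/2$. If $aG_1+bG_2$ has mean $\mu$ and mode $x$, then*

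$$\delta=\mu-x<\frac{\nu_1a^3+\nu_2b^3}{\nu_1a^2+\nu_2b^2}.$$

*Proof.* Let $g$ be the density, and define $U$ as in Lemma A1, whose proof applies to $g$. By (A2), $yg(y)=\nu_1ag_a(y)+\nu_2bg_b(y)$. With (A1), this gives

$$(\mu-y)g(y)=\nu_1a^2g_a'(y)+\nu_2b^2g_b'(y).\tag{A4}$$

Evaluate (A4) and its derivative at $x$. By (A3),

$$\delta g(x)=\nu_1a^3U(a)+\nu_2b^3U(b),\qquad g(x)=\nu_1a^2U(a)+\nu_2b^2U(b).$$

Thus $\delta$ is an average of $a$ and $b$ with weights $\nu_1a^2U(a)$ and $\nu_2b^2U(b)$. In particular $\delta>0$, and it suffices to prove that $U(a)<U(b)$.

For $c>0$, the analogue of (A4) for $g_c$ is

$$(\mu+c-y)g_c(y)=\nu_1a^2g_{ac}'(y)+\nu_2b^2g_{bc}'(y)+c^2g_{cc}'(y).$$

Write $U[a,c]=\{U(a)-U(c)\}/(a-c)$, with $U[c,c]=U'(c)$. By (A1) and (A3), $g_{ac}'''(x)=U[a,c]$. Differentiating the last display twice at $x$ therefore yields

$$(\delta+3c)U(c)+\nu_1a^2U[a,c]+\nu_2b^2U[b,c]+c^2U'(c)=0.\tag{A5}$$

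Let $D$ be $U$ minus its chord over $[b,a]$. There is a point $c\in[b,a]$ with $D(c)=0$ and $D'(c)\ge0$. Indeed, if neither endpoint qualifies, then $D$ is negative just after $b$ and positive just before $a$, and its first interior zero qualifies. At this $c$, each of $U[a,c]$, $U[b,c]$ and $U'(c)$ is at least $U[a,b]$. The first term of (A5) is positive, so $U[a,b]<0$. □

### *Proof of Theorem 2*

*Step 1: existence.* Order the coefficients by absolute value, so that $|a_j|\le j^{-1/2}$. The logarithm of the characteristic function of $Q$ is $-s^2/4+\sum_jR(a_js)$, where $R$ is continuous and $R(y)=O(|y|^3)$. By dominated convergence, coordinatewise convergence of the coefficients implies convergence in law to a member of $\mathcal Q$. The variances are fixed, so the quantile functions converge in $L^1$ and $\Psi_p$ converges. A diagonal argument gives a maximizer.

Fix any maximizer $Q$, with density $f$ and upper $p$ quantile $x$. The point $x$ is interior to the support of $Q$.

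*Step 2: transfers of variance.* Put $u_j=a_j^2$ for $j\ge1$, and $a_0=0$. For smooth $\psi$ with bounded derivatives, (A2) gives

$$\frac{\partial}{\partial u_j}E\{\psi(Q)\}=\frac14E\{\psi''(Q+a_jW_1)\}.$$

For $j=0$ this is the heat equation. Form $Q_t$ by moving an amount $t$ from $u_j$ to $u_i$, keeping the signs of the coefficients. Approximating $(\cdot-y)_+$ by smooth functions, we find

$$4\frac{\partial}{\partial t}E(Q_t-y)_+=f_{a_i}(y)-f_{a_j}(y)=(a_j-a_i)f_{a_ia_j}'(y),\tag{A6}$$

where the densities and coefficients on the right are those of $Q_t$.

The rate (A6) cannot be positive for all small $t>0$ and all $y$ near $x$. Otherwise, since the quantile $x_t$ of $Q_t$ tends to $x$, (3) would give

$$\Psi_p(Q_t)-\Psi_p(Q)\ge E(Q_t-x_t)_+-E(Q-x_t)_+>0.$$

*Step 3: the normal component.* Suppose that $u_0>0$. Transfer variance from $u_0$ to a new coordinate with coefficient $c=\pm t^{1/2}$. The rate is $-c\{f'(x)+o(1)\}$, and both signs are available, so $f'(x)=0$. By Lemma A1, $f_a(x)<f(x)$ for every $a\ne0$. A transfer from any nonzero coefficient to $u_0$ would then have a positive rate. Hence $u_0=1$, and $f'(x)=0$ forces $p=1/2$.

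From now on $u_0=0$. Steps 4–6 show that the nonzero coefficients are all equal.

*Step 4: at most two values.* Suppose that $a>b$ are nonzero coefficients, and put $g=f_{ab}$. Transfers in both directions, together with (A1), give

$$g'(x)=0,\qquad f_a(x)=f_b(x)=g(x)>0.\tag{A7}$$

Apply Lemma A1 to $g$. Since $f_{bc}-f_{ab}=(a-c)g_c'$, we obtain

$$f_{bc}'(x)=(c-a)U(c)\qquad(c\neq0).\tag{A8}$$

A third nonzero value $c$ would satisfy $f_{bc}'(x)=0$, as in (A7). This contradicts (A8).

*Step 5: the two values have the same sign.* Suppose that $a>0>b$. Then $f_a(x)$ is a weighted average of $f$ over $(-\infty,x)$, and $f_b(x)$ is one over $(x,\infty)$. Both equal $g(x)>0$, and $f$ cannot equal this constant on a half-line. Each half-line therefore contains a compact interval on which the average of $f$ exceeds $g(x)+2\eta$, for some $\eta>0$.

Transfer variance from $a$ to $u_0$. For small $t$, weak convergence shows that both averages for the density of $Q_t$ exceed $g(x)+\eta$. By unimodality, that density exceeds $g(x)+\eta$ between the two intervals. The other term in (A6) tends to $f_a(x)=g(x)$, so the rate is positive, a contradiction.

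Because $\Psi_p(Q)=\Psi_{1-p}(-Q)$, we may replace $(Q,p)$ by $(-Q,1-p)$ if necessary. We assume until the last paragraph of the proof that all nonzero coefficients are positive.

*Step 6: two positive values are impossible.* Let $a>b>0$. By (A8), $f_{bb}'(x)<0$. If $b$ occurred twice, a transfer between those two coordinates would have a positive rate. So $b$ occurs once and $a$ occurs $r\ge1$ times, and

$$Q=a(G_1-r/2)+b(G_2-1/2),\qquad ra^2+b^2=1,$$

where $G_1$ and $G_2$ are independent gamma variables with shapes $r/2$ and $1/2$.

Write $a=r^{-1/2}\cos\omega$ and $b=\sin\omega$, and let dots denote derivatives in $\omega$, so that $\ddot Q=-Q$. The function $J(\omega,y)=E(Q-y)_+$ is smooth near the point considered, where

$$J_{\omega\omega}=-\Psi_p+f(x)E(\dot Q^2\mid Q=x),\qquad J_{\omega y}=-f(x)E(\dot Q\mid Q=x),\qquad J_{yy}=f(x).$$

Minimizing over $y$ as in (3) gives $\ddot\Psi_p=J_{\omega\omega}-J_{\omega y}^2/J_{yy}$, that is,

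$$\ddot\Psi_p=-\Psi_p+f(x)\,\mathrm{var}(\dot Q\mid Q=x).\tag{A9}$$

This is the usual second-derivative formula for shortfall (Bertsimas et al., 2004).

Both terms can be evaluated. By (A2) and (A7),

$$\Psi_p=\{ra^2f_a(x)+b^2f_b(x)\}/2=g(x)/2.$$

Put $\rho=g(x)/f(x)$. The same identities give

$$E(G_1\mid Q=x)=r\rho/2,\qquad E(G_2\mid Q=x)=\rho/2,\qquad E(G_1G_2\mid Q=x)=r\rho/4.$$

Hence $x=(ra+b)(\rho-1)/2$ and $\mathrm{cov}(G_1,G_2\mid Q=x)=-r\rho(\rho-1)/4$. Given $Q=x$, the sum $aG_1+bG_2$ is constant. Since $(\dot ab-a\dot b)^2=1/r$,

$$\mathrm{var}(\dot Q\mid Q=x)=-\frac{(\dot ab-a\dot b)^2}{ab}\,\mathrm{cov}(G_1,G_2\mid Q=x)=\frac{\rho(\rho-1)}{4ab}.$$

Substitution in (A9) yields

$$\ddot\Psi_p=\frac{g(x)}2\left\{\frac{x}{ab(ra+b)}-1\right\}.\tag{A10}$$

The density $g$ has mean $a+b$ and mode $x$. Up to translation it is the density in Lemma A2, with $\nu_1=r/2+1$ and $\nu_2=3/2$. Since $\nu_1/\nu_2=(r+2)/3\le r$ and $a>b$,

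$$a+b-x<\frac{\nu_1a^3+\nu_2b^3}{\nu_1a^2+\nu_2b^2}\le\frac{ra^3+b^3}{ra^2+b^2}=ra^3+b^3.$$

It follows that

$$x>(a+b)(ra^2+b^2)-ra^3-b^3=ab(ra+b).$$

By (A10), $\ddot\Psi_p>0$, which is impossible at a maximum.

*Step 7: the number of scores.* We now have $Q=a(\chi_k^2-k)/2$ with $a=k^{-1/2}$. On the chi-squared scale, $x$ corresponds to $q=\chi_k^2(p)$. The densities $f_a$ and $f_{aa}$ correspond to those of $\chi_{k+2}^2$ and $\chi_{k+4}^2$, whose modes are $k$ and $k+2$.

A transfer to $u_0$ has limiting rate $f(x)-f_a(x)=af_a'(x)$. Thus $f_a'(x)\le0$, which means $q\ge k$. The median of $\chi_k^2$ is below $k$, so $p<1/2$. If $k\ge2$, a transfer between two equal coefficients shows that $f_{aa}'(x)\ge0$, which means $q\le k+2$.

Every maximizer is therefore normal, or has equal positive coefficients, or has equal negative coefficients. These cases require $p=1/2$, $p<1/2$ and $p>1/2$ respectively. □

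### *Proof of Theorem 1*

Let $M$ be a symmetric matrix with finitely many nonzero entries and $\|M\|=1$. Let $a_j$ be its eigenvalues and $Y_j$ the correspondingly rotated scores. Put $m_j=E_w(Y_j)$ and $Q_M=\sum_ja_j(Y_j^2-1)/2$. Then

$$\mathrm{tr}\{M(S_w-I)\}\le p^{-1}E(wA),\qquad A=\sum_{a_j>0}a_j(Y_j^2-1)+\sum_{a_j<0}a_j\{(Y_j-m_j)^2-1\}.$$

Under the untrimmed law the $Y_j$ are independent standard normal variables, and $(Y_j-m_j)^2$ is stochastically at least as large as $Y_j^2$. Hence $A$ is stochastically at most $2Q_M$. For every $y$,

$$E(wA)\le py+E(A-y)_+\le py+E(2Q_M-y)_+.$$

Minimizing over $y$ gives

$$\mathrm{tr}\{M(S_w-I)\}\le2\Psi_p(Q_M)/p.\tag{A11}$$

By Theorem 2, $2\max_{\mathcal Q}\Psi_p=\sup_kb_k(\varepsilon)$. For $p=1/2$ this uses the central limit theorem, by which $b_k(1/2)\to2\Psi_{1/2}(Z_0/\sqrt2)=\pi^{-1/2}$. Taking the supremum over $M$ proves $\Delta(w)\le B(p)$. Sharpness and part (i) follow from (2) and Theorem 2.

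Now that $S_w-I$ is known to be Hilbert–Schmidt, (A11) extends by continuity to every symmetric $M$ with $\|M\|=1$. If $\Delta(w)>0$, take $M=(S_w-I)/\Delta(w)$. The variable $Q_M$ has $u_0=0$, so it is not a maximizer when $p=1/2$. The inequality is then strict. □

### *Proof of Theorem 3*

Let $Z=(Z_1,\ldots,Z_d)^{\rm T}$ and $V=(1,Z,ZZ^{\rm T}-I)$, regarded as a Euclidean vector. Then $E|V|^2=(d+1)^2$. Consider the compact convex sets

$$\mathcal K=\{E(wV):0\le w\le1\},\qquad\mathcal K_N=\Big\{N^{-1}\sum_{i=1}^Nw_iV_i:0\le w_i\le1\Big\}.$$

Their support functions are $E\langle u,V\rangle_+$ and $N^{-1}\sum_i\langle u,V_i\rangle_+$. By symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12), their Hausdorff distance has expectation at most $4(d+1)N^{-1/2}$. Uniformly in $H$, the vector $N^{-1}\sum_{i\in H}V_i$ is thus within $o_{\rm p}(1)$ of $E(wV)$ for some rule $w$, whose retention is $p+o_{\rm p}(1)$.

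The map $(s,v,M)\mapsto M/s-vv^{\rm T}/s^2$ sends these two vectors to $S_H-I$ and to the leading $d\times d$ block of $S_w-I$. On $\mathcal K$, the Cauchy–Schwarz inequality gives $|v|\le1$ and $\|M\|\le\sqrt2$. The map is therefore Lipschitz, uniformly in $d$, near $\mathcal K\cap\{s\ge p/2\}$. Also $B$ is continuous, because $|\Psi_p(Q)-\Psi_{p'}(Q)|\le|p-p'|^{1/2}$ on $\mathcal Q$. Theorem 1 now gives the upper bound.

For the lower bound, fix $k$ and retain the $h$ curves with the smallest values of $Z_1^2+\cdots+Z_k^2$, or the largest if $p<1/2$. By the law of large numbers, the norm of the leading $k\times k$ block of $S_H-I$ converges to $b_k(\varepsilon)/p$. When $d\to\infty$, every $k$ is eventually available. □

### *Proofs of Corollary 1 and Proposition 1*

Under the trimmed law, a standardized linear combination of the scores has density at most $D=\{p(2\pi)^{1/2}\}^{-1}$. A density bounded by $D$ has variance at least $1/(12D^2)=c_p$. Hence $S_w-c_pI$ is nonnegative definite.

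Let $S_n$ be the leading $n\times n$ block of $S_w$, with eigenvalues $\sigma_j$, and let $\Lambda_n=\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$. Let $\lambda_{jn}$ be the decreasing eigenvalues of $\Lambda_n^{1/2}S_n\Lambda_n^{1/2}$. By the Gel'fand–Naimark theorem (Bhatia, 1997, §III.4), the vector with entries $\log(\lambda_{jn}/\lambda_j)$ is majorized by that with entries $\log\sigma_j$. Since $|\log\sigma|\le L_p|\sigma-1|$ for $\sigma\ge c_p$,

$$\sum_{j\le n}\log^2(\lambda_{jn}/\lambda_j)\le\sum_{j\le n}\log^2\sigma_j\le L_p^2B(p)^2.$$

As $n\to\infty$, $\lambda_{jn}\to\lambda_j(w)$. Fatou's lemma proves Corollary 1.

For Proposition 1, standardize the $d$ scores in $T$ under the untrimmed law, and rotate them to diagonalize their trimmed covariance. This gives $T=\sum_{j\le d}(Y_j-m_j)^2/\sigma_j$, with independent standard normal $Y_j$. By the lower bound above, Theorem 1 and Bessel's inequality,

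$$\sigma_j\ge c_p,\qquad\sum_j(\sigma_j-1)^2\le B(p)^2,\qquad\sum_jm_j^2\le1/p.$$

Uniformly over rules, it follows that $E(T)=d+O(d^{1/2})$, that $\mathrm{var}(T)=2d+O(d^{1/2})$, and that the summands have bounded third moments. The Berry–Esseen theorem gives a normal approximation with error $O(d^{-1/2})$, so $\mathrm{median}(T)=E(T)+O(1)$. Likewise,

$$\chi_d^2(\alpha)/\chi_d^2(0.5)=1+z_\alpha(2/d)^{1/2}+O(d^{-1}),\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$

The threshold in (4) is therefore $E(T)+z_\alpha\{\mathrm{var}(T)\}^{1/2}+O(1)$, and the normal approximation completes the proof. □
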